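# Average Broadcast Time Within a Factor $(\log n)^{1/2+o(1)}$, and Fresher Vector Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

A root spreads information through an $n$-node undirected graph by telephone calls, and the calls of each round form a matching. Chen, An, Niaparast, Ravi and Rudenko introduced two averaged objectives in this model. They gave an $O(\log^2 n/\log\log n)$-approximation for the average time at which a node hears one message. They deduced an $O(\log^3 n/\log\log n)$-approximation for the average latency when the root updates its information continually.

We give a randomized polynomial-time algorithm for average broadcast time with expected ratio $(\log n)^{1/2+o(1)}$. It builds large clusters by a recursive search that minimizes a quadratic function of the vertex loads. For average latency, we give a deterministic $O(\log n/\log\log n)$-approximation by rounding a new linear programming relaxation.

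## 1 Introduction

Most work on spreading a rumor by telephone measures the time at which the last node hears it. When the information is a sensor reading or a database update, the experience of a typical node may matter more. If updates never stop, one also wants each node's copy to stay recent. Chen et al. [1] formulated both goals as optimization problems, using the vector clocks studied by Kossinets, Kleinberg and Watts [2]. We improve their guarantees for both problems in general graphs.

Throughout, $G=(V,E)$ is a connected undirected graph with $n$ nodes and a root $r$. A *schedule* specifies a matching for every round, and matched nodes share what they know. Logarithms are binary.

### 1.1 Rooted Vector Clocks

The *view* $\phi_v^t$ is the latest time stamp of the root that $v$ holds after round $t$. We set $\phi_r^t=t$ and $\phi_v^0=0$. If $v\ne r$ is matched to $u$ in round $t+1$, then $\phi_v^{t+1}=\max(\phi_v^t,\phi_u^t)$, and otherwise its view is unchanged.

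The *latency* of $v$ is $l_v^t=t-\phi_v^t$. If $l_v^t<t$, some $r$–$v$ path has its edges used in increasing rounds of $(t-l_v^t,t]$.

**Problem 1 (Average Rooted Vector Clock, AvgRVC).** Find an infinite schedule minimizing $\max_t \frac1n\sum_v l_v^t$.

### 1.2 Broadcast Time Problems

In a broadcast, the root has a single message. The *delay* $d_v$ is the round in which $v$ first receives it. Making the sender of that call the parent of $v$ defines the *tree* of the schedule.

**Problem 2 (Average Broadcast Time, ABT).** Find a finite schedule minimizing $\frac1n\sum_v d_v$.

### 1.3 Our Contributions

To our knowledge, the best previous ratios in general graphs are those of [1]: $O(\log^2 n/\log\log n)$ for ABT and $O(\log^3 n/\log\log n)$ for AvgRVC.

**1. Approximating ABT.** This is our main result.

**Theorem 1.** *ABT in $n$-node undirected graphs has a randomized polynomial-time algorithm with expected approximation ratio*
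$$\sqrt{\log n}\cdot 2^{O(\sqrt{\log\log n\,\cdot\,\log\log\log n})}=(\log n)^{1/2+o(1)}.$$

A standard way to build a broadcast is to group the nodes into small clusters, keep one leader per cluster, and repeat. Each of the roughly $\log n$ phases can cost as much as the optimum. We build clusters so large that $(\log n)^{1/2+o(1)}$ phases suffice. Finding them loses a similar factor, but we show that the two losses add rather than multiply (Section 4). The result is asymptotic, and we make no attempt to control constants.

**2. Approximating AvgRVC.** The reduction from AvgRVC to ABT in [1] loses a factor $\log n$, and that paper shows that the two optima can be this far apart. We therefore treat AvgRVC directly.

**Theorem 2.** *AvgRVC in $n$-node undirected graphs has a deterministic polynomial-time $O(\log n/\log\log n)$-approximation algorithm. Its output is a periodic schedule.*

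One call of an infinite schedule may serve nodes on many time scales. We prove that a relaxation in which the scales use separate shares of each node's calls is nevertheless valid up to a constant (Section 2). We then round it (Section 3).

### 1.4 Related Work

**Minimum broadcast time.** For the maximum delay, work of Kortsarz and Peleg [3], Ravi [4] and Bar-Noy et al. [5] led to the $O(\log n/\log\log n)$-approximation of Elkin and Kortsarz [6]. Theorem 1 goes below this ratio for the average delay, and makes no claim about the maximum. Our Lemma 5 adapts the tree-packing approach of [3, 6] to fractional solutions. Informing only a given number of terminals is studied in [7, 8].

**Averaged objectives.** Grouping nodes by their time scale in a linear program comes from [1]. Lemma 3 is a short version of that paper's construction of periods and offsets on trees.

**Recursive greedy algorithms.** Our cluster search descends from the Steiner tree algorithms of Charikar et al. [9] and Chekuri, Even and Kortsarz [10]. Closest to it is the directed multicast algorithm of Kamali and Seyed-Javadi [8]. They run recursive greedy with an exponential load potential, control the changing prices inside the recursion, and obtain a polylogarithmic ratio in quasi-polynomial time. Recursive constructions also appear in recent work on undirected group Steiner tree [11, 12], whose results we do not use.

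**Other tools.** Greedy minimization of squared loads is familiar from load balancing [13]. Random leaders were used for cost-distance network design by Meyerson, Munagala and Plotkin [14]. Lemma 8 is a sparse cover in the style of Awerbuch and Peleg [15], with a stopping rule in the style of Seymour [16].

## 2 Relating Vector Clocks and Broadcast Problems

We first turn a broadcast into an infinite schedule.

**Lemma 3.** *Consider a broadcast to all nodes with delays $d_v$. Let $p_v$ be powers of two with $p_r=1<p_v$ for $v\neq r$. Suppose they are non-decreasing down the tree, and the children $c$ of every node satisfy $\sum_c 1/p_c\le1$. Then a periodic schedule with $l_v^t=O(d_v+p_v)$ for all $v,t$ can be built in time polynomial in $n$ and $\max_v p_v$.*

*Proof.* We work in steps. Each $v\ne r$ gets a residue $o_v$ modulo $p_v$, and its parent calls it in the steps of that residue class. Residues are assigned from the top down.

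A node $w$ has at most $p_w$ children $c$ with $p_c=p_w$. The $i$-th of them in order of delay gets $o_c=o_w+i$, and we note that $i\le d_c-d_w$. Take the other children in non-decreasing order of period. When $c$ is reached, the classes of its earlier siblings form a union of classes modulo $p_c$ of density less than one. Give $c$ an unused class.

Each node now calls at most one child per step. We implement a step by two rounds, one for callers at even depth and one for callers at odd depth.

Consider a call from $w\ne r$ to $c$. The previous call to $w$ was at most $d_c-d_w$ steps earlier if $p_c=p_w$, and at most $p_w$ steps earlier otherwise. On the path to $v$, the bounds of the second kind are distinct powers of two below $p_v$. So any $d_v+2p_v$ consecutive steps contain the calls of this path in order. For earlier times, use $l_v^t\le t$. ∎

Next we define two linear programs. Replace each edge by two arcs, and fix terminals $X\subseteq V\setminus\{r\}$ and a range of integer *scales* $j$. There is a variable $f_{v,j}(P)$ for each $v\in X$ and each $r$–$v$ path $P$ with at most $2^j$ arcs.
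$$
\begin{aligned}
\min\quad&\textstyle\sum_{v,j,P}2^jf_{v,j}(P)\\
\text{s.t.}\quad&\textstyle\sum_{j,P}f_{v,j}(P)=1&&\forall v\in X,\\
&\textstyle\sum_{i\le j}\sum_{P\ni a}f_{v,i}(P)\le y^j_a&&\forall v\in X,\ \text{scales } j,\ \text{arcs } a,\\
&f,y\ge0 .
\end{aligned}
$$
Let $b_w^j=y^j(\delta^+(w))$ be the capacity leaving $w$ at scale $j$.

- **ABTLP** has scales $0,\dots,\lceil\log n\rceil$ and the constraints $b^j_w\le 2^j$.
- **RVCLP** has $X=V\setminus\{r\}$, scales $j_0,\dots,J+2$, and the constraints $\sum_j2^{-j}b_w^j\le3$. Here $J=\lceil\log(16n^2)\rceil$ and $j_0=\lceil\log J\rceil$.

Both can be solved in polynomial time by writing the path variables as flows in a layered graph.

**Lemma 4.** *If $opt$ is the optimum of AvgRVC, then RVCLP has value $O(n\cdot opt)$.*

*Proof.* Repeating a broadcast shows that $opt\le 2n$, so all latencies in an optimal schedule are at most $2n^2$. At a time $t>\ell$, at most $2^\ell$ nodes have latency at most $\ell$. Hence $opt=\Omega(\log n)$, and $2^{j_0}=O(opt)$.

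Consider rounds $2^J+1,\dots,2^{J+1}$ of an optimal schedule. Let $a_v$ be the mean latency of $v$ over these rounds. The *class* $j(v)$ of $v\neq r$ is the least $j\ge j_0$ with $2^j\ge8a_v$. Then $j(v)\le J$ and $\sum_v2^{j(v)}=O(n\cdot opt)$.

For each $j_0\le j\le J$, split these rounds into consecutive *windows* of length $2^j$. For such a window $W$, run a broadcast from $r$ using only its rounds. Let $T_W$ be the union of the tree paths to the class-$j$ nodes that are reached.

If a class-$j$ node $v$ is not in $T_W$, its latency exceeds $2^{j-1}$ throughout the second half of $W$. So $v\in T_W$ for at least half of the windows of scale $j$.

A call (an edge together with a round) of $T_W$ is *old* if it belongs to $T_{W'}$ for some window $W'\subsetneq W$, and *new* otherwise. Let $D_W$ consist of the new arcs of $T_W$ and the reversals of all arcs of the trees $T_{W'}$ with $W'\subsetneq W$. Let $x_a^j$ be the fraction of scale-$j$ windows with $a\in D_W$.

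A node $w$ takes part in at most $2^J$ calls, and each call is new in at most one window. Also, $w$ has at most one parent in each $T_{W'}$, so fewer than $2^{j-j_0+1}$ reversed arcs leave $w$ in $D_W$. Therefore
$$\sum_j2^{-j}x^j(\delta^+(w))\le1+J\,2^{1-j_0}\le3.\tag{1}$$

We claim that each class-$j$ node $v$ has a random $r$–$v$ walk of length at most $2^{j+2}$ that contains each arc $a$ with probability at most $2\sum_{i\le j}x^i_a$. We use induction on $j$.

Choose $W$ uniformly among the scale-$j$ windows with $v\in T_W$. If the path to $v$ in $T_W$ has only new calls, use it. Otherwise, the head of its last old call lies in some $T_{W'}$, where it has a descendant $u$ of smaller class (possibly itself). Walk up $T_{W'}$ from $u$ to this head, and follow the new calls to $v$. This part lies in $D_W$ and has length at most $2^{j+1}$. Precede it by the random walk for $u$. Since $\Pr[a\in D_W]\le2x_a^j$, the claim follows.

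Shortcut the walks to paths, route $v$ at scale $j(v)+2$, and put $y^{j+2}=2\sum_{i\le j}x^i$, with zero capacity at the first two scales. By (1), this solution is feasible. Its value is $4\sum_v2^{j(v)}$. ∎

## 3 AvgRVC in General Graphs

The following lemma rounds one scale while controlling the number of calls made by each node.

**Lemma 5.** *Let $R\subseteq V\setminus\{r\}$ have $k\ge1$ nodes, and let $B\ge1$ be an integer. Let $y$ be arc capacities with $b_w=y(\delta^+(w))\le6B$. Suppose each $v\in R$ can separately receive a unit flow from $r$, within $y$, on paths of at most $B$ arcs. Let $2\le\nu\le2B$ be an integer and $\beta=1+\log_\nu k$. In polynomial time we can find a schedule that informs $R$ in $O(\beta B)$ rounds, in which each $w$ makes $O(\beta(b_w+\nu))$ calls.*

*Proof.* A rooted tree of depth $d$ with $\ell$ leaves can be informed in $d+\ell$ rounds, with at most $\ell$ calls per node. Each node simply calls its children in turn.

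Start with $U=\{r\}$. While some node of $G-U$ has $\nu$ terminals within distance $2B$ in $G-U$, take a shortest-path tree from it to $\nu$ such terminals. Add the nodes of this tree to $U$, and name one of its terminals a leader.

There are at most $k/\nu$ leaders. Inform them recursively, if there are any. The trees are disjoint, so the leaders then inform all of $U$ in $O(B+\nu)$ rounds.

Let $N$ be a maximal subset of $R\setminus U$ with pairwise distances greater than $2B$ in $G-U$. The balls of radius $B$ in $G-U$ around the nodes of $N$ are disjoint. Each flow path to $v\in N$ leaves $U$ for the last time on an arc into the ball of $v$, and these arcs are different for different $v$.

This gives a fractional assignment of each $v\in N$ to nodes of $U$ adjacent to its ball, with load at most $b_w$ on $w$. By integrality of bipartite matching, there is an integral assignment with loads at most $\lceil b_w\rceil$. Each $w$ calls into its assigned balls, and the message reaches $N$ in at most $B$ further rounds.

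Finally, take a shortest-path forest in $G-U$ from $N$ to $R\setminus U$. It has depth at most $2B$ by the maximality of $N$. Each of its trees has fewer than $\nu$ terminals, because the packing stopped. So it is informed in $O(B+\nu)$ rounds.

The recursion has depth at most $\beta$, and each level uses $O(b_w+\nu)$ calls of $w$. ∎

Given a solution of either program, let $\tau(v)$ be the least scale $j$ such that at least half of the flow of $v$ has scale at most $j$. Then $\sum_v2^{\tau(v)}$ is at most twice the objective value. Lemma 5 applies to $\{v:\tau(v)=j\}$ with $B=2^j$ and capacities $2y^j$. Call the resulting schedule $\mathcal S_j$. Running these schedules in increasing order of $j$ gives
$$d_v=O(\beta\,2^{\tau(v)}),\qquad \beta=1+\log_\nu|X|.\tag{2}$$

From now on, fix an optimal ABT schedule with tree $T^*$ and delays $d_v^*<n$.

**Corollary 6.** *For every nonempty $X\subseteq V\setminus\{r\}$, we can find in polynomial time a schedule with $\sum_{v\in X}d_v=O(1+\log|X|)\sum_{v\in X}d^*_v$.*

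*Proof.* Let $y^j$ indicate the arcs of $T^*$ used in the first $2^j$ rounds. Routing along $T^*$ shows that ABTLP has value at most $2\sum_{v\in X}d_v^*$. Apply (2) with $\nu=2$. ∎

*Proof of Theorem 2.* Solve RVCLP and use $\nu=2^{j_0}$, so that $\beta=O(\log n/\log\log n)$. If $w$ makes $c_j(w)$ calls in $\mathcal S_j$, then
$$\sum_j2^{-j}c_j(w)=O(\beta)\sum_{j\ge j_0}2^{-j}(b_w^j+\nu)=O(\beta).$$
Let $K=O(\beta)$ be a power of two, at least $1$, that bounds all these sums. Set $p_v=K2^j$ if $v$ is first informed during $\mathcal S_j$.

These periods satisfy the hypotheses of Lemma 3, and $d_v+p_v=O(\beta2^{\tau(v)})$. By Lemma 4, the total latency at every time is $O(\beta\, n\cdot opt)$. ∎

## 4 Average Broadcast Time

### 4.1 Overview of Techniques

**Replacing delays by energy.** We connect the nodes by paths and give each path a weight that bounds the number of nodes depending on it. If nodes serve heavier paths first, the total delay is bounded by a sum of squared loads, which we call energy.

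**Building large clusters.** One phase builds about $h\approx\sqrt{\log n}$ levels of a hierarchy by a recursion of depth $h$. Trying every center at every level would take time $n^{\Theta(h)}$. Instead, the recursion tries regions from a sparse cover. A region restricts only where the final path to a terminal starts. Those final paths may be long, but a terminal uses just one of them in a phase.

**Adding the losses.** We compare the clusters with consecutive blocks of terminals in $T^*$. The comparison loses a factor of about $h$, but only on the parts of $T^*$ whose subtree sizes match the current phase. Summed over the phases, these parts cost $O(1)$ times the optimum. The remaining parts are paid for once per phase. The ratio is therefore about $h+(\log n)/h$.

### 4.2 Preliminaries

Let $L=\log n$, and let $g$ be the least positive integer with $g^{2g^2}\ge L^4$. Set
$$\lambda=g^{2g},\qquad h=\lfloor\sqrt L/\lambda\rfloor,\qquad H=8h,\qquad s=\lambda^{h-1},\qquad\alpha=1+\log(L+1).$$
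Then $\lambda^g\ge L^4$ and $\log\lambda=\Theta(\sqrt{\log L\log\log L})$. In particular, $\lambda=L^{o(1)}$, while $\lambda$ eventually exceeds every fixed polynomial in $g$ and $\alpha$. We assume that $n$ is large enough for such comparisons and for $h\ge3$. For bounded $n$, Corollary 6 suffices.

Paths are simple and have a direction. They may consist of one node, and $|P|$ counts the nodes of $P$. Each path has a weight $\mu(P)$ that is a power of $\lambda$. The *load* of a family of paths, with repetitions allowed, is the vector
$$S(w)=\sum_{P\ni w}\sqrt{\mu(P)}.$$
Its *energy* is $\|S\|^2=\sum_wS(w)^2$. We write $S(P)=\sum_{w\in P}S(w)$.

**Lemma 7.** *Consider several path families of total energy $\mathcal E$, where each weight occurs in at most $\gamma$ families. Suppose each $u$ in a set $R'$ is reached from a node $x(u)$ by a concatenation of these paths, and each path $P$ is used at most $\mu(P)$ times in total. Given a schedule with delays $d$, we can construct one in which the total delay of $R'$ is at most $2\sum_{u\in R'}d_{x(u)}+4\gamma\mathcal E$.*

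*Proof.* Run the given schedule in odd rounds. In even rounds, each informed node calls its successors on the paths through it, in non-increasing order of weight. Omit calls to informed nodes, and keep only one of several calls to the same node. The remaining calls form a matching.

Let $n_e(w)$ count the paths of weight $\lambda^e$ through $w$. On such a path, the successor of $w$ is informed at most $2\sum_{e'\ge e}n_{e'}(w)$ rounds after $w$. Put $a_e=\lambda^{e/2}n_e(w)$. The total waiting time at $w$, over all concatenations, is at most
$$2\sum_{e\le e'}\lambda^{-(e'-e)/2}a_ea_{e'}\le4\sum_ea_e^2 .$$
Each $a_e$ has contributions from at most $\gamma$ families. By Cauchy–Schwarz, $\sum_ea_e^2$ is at most $\gamma$ times the sum of the squared loads at $w$. ∎

**Lemma 8.** *Given an undirected graph on a set $Z$ of at most $n$ nodes, we can find in polynomial time a collection of nonempty regions $Z'\subseteq Z$ such that each region has radius at most $\alpha$, every nonempty clique lies in a region, and $\sum|Z'|^2\le2|Z|^2$.*

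*Proof.* Pick a node of the remaining graph, and let $B_i$ be its ball of radius $i$ in that graph. Take the least $i\ge0$ with $|B_{i+1}|^2\le2|Z||B_i|$. Output $B_{i+1}$, delete $B_i$, and repeat.

Whenever the inequality fails, the quantity $1+\log(|Z|/|B_i|)\in[1,L+1]$ at least halves. So $i+1\le\alpha$. The deleted balls are disjoint, which gives the bound on the sum. When a clique first loses a node, all of it lies in the region being output. ∎

### 4.3 Constructing the Clusters

Fix a nonempty set $R\subseteq V\setminus\{r\}$. We maintain a set $X\subseteq R$ of *representatives*, each standing for $\omega$ nodes of $R$. Initially $X=R$ and $\omega=1$. We run phases as long as $|X|\ge L^2H\lambda^h$.

A phase starts with all representatives *free* and with empty path families $\mathcal P_0,\dots,\mathcal P_h$. Their loads are $S_0,\dots,S_h$, and $\Psi=\sum_t\|S_t\|^2$.

A *cluster* of level $t$ and size $m$ consists of $m$ free representatives, a node called its *anchor*, and some new paths. Each of its representatives is reached from the anchor by one new path from each of $\mathcal P_t,\dots,\mathcal P_0$, in this order. When the cluster is added, its representatives cease to be free. Its *cost* is the resulting increase in $\Psi$.

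The following procedure has a global integer parameter $\rho\in[1,n]$. It either fails or returns a cluster of level $t$ and size $m$ with its anchor in $Z$.

**Procedure Grow$(Z,m,t)$,** for $1\le m\le\lambda^t$.

If $t=0$, return the cheapest cluster given by one path of weight $\omega$ from a node of $Z$ to a free representative. This is a shortest-path computation.

If $t\ge1$, try all choices in the following steps by backtracking, and return the cheapest successful outcome.

1. Choose a power of two $A\in[1,2n^4]$, and set $Z_{g+1}=Z$.
2. For $a=g,g-1,\dots,1$, do the following, leaving both loops as soon as the chosen sizes total $m$.
   - Let $\Delta_a=4A\lambda^{(a-t)/2}$. Two nodes of $Z_{a+1}$, possibly equal, are *linked* if a path $P$ of $G$ joins them with $S_t(P)\le\Delta_a$ and $|P|\le\rho$. Discard nodes not linked to themselves. Apply Lemma 8 to the graph of links, and choose one region as $Z_a$.
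   - For $j=1,\dots,\lambda$, choose an integer $0\le m_{a,j}\le\min(\lambda^{t-1},\lambda^{t-a+1})$. If it is positive, tentatively add the subcluster returned by Grow$(Z_a,m_{a,j},t-1)$.
3. Take any node of the last region as the anchor. Join it to the anchor of each subcluster $(a,j)$ by a path with $S_t(P)\le2\alpha\Delta_a$ and $|P|\le2\alpha\rho$. Give this path weight $\omega\lambda^{t-a+1}$. Add all these paths to $\mathcal P_t$ at once.

An outcome is unsuccessful if a subcall fails or the sizes never total $m$.

Subcalls do not change $S_t$. The regions are nested, so both ends of the path for subcluster $(a,j)$ lie in $Z_a$. The path is thus obtained by shortcutting at most $2\alpha$ links. If $m(P)$ denotes the number of representatives reached through $P\in\mathcal P_t$, then
$$m(P)\le\lambda^t\quad\text{and}\quad\omega\, m(P)\le\mu(P).\tag{3}$$

**A phase.** While at least $|X|/L^2$ representatives are free, run Grow$(V,s,h)$ for every $\rho$ and add the cheapest cluster found. Lemma 11 shows that there always is one. Then drop the remaining free representatives, together with the nodes they stand for.

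In each cluster, independently choose a uniformly random representative as *leader*. Reverse and shortcut its walk from the anchor to obtain a path from the leader to the anchor. This path is the *stem* of the cluster and has weight $\omega s$. The stems of the phase form one more family. The leaders become the new set $X$, and $\omega$ becomes $\omega s$.

**Lemma 9.** *Grow runs in polynomial time.*

*Proof.* There are $O(L)$ choices of $A$, and at most $\lambda^h$ choices for each of the $g\lambda$ sizes. By Lemma 8, the sum of $|Z'|^2$ over all direct subcalls Grow$(Z',\cdot,\cdot)$ of a call on $Z$ is at most $\Gamma|Z|^2$, where
$$\Gamma=O(L)\,g\lambda\,2^g\lambda^{hg\lambda}.$$
So there are at most $(h+1)\Gamma^hn^2$ calls, each doing $\Gamma n^{O(1)}$ work of its own. Finally, $h\log\Gamma=O(h\log L+h^2g\lambda\log\lambda)=O(L)$. ∎

### 4.4 Bounding the Cost of One Cluster

Fix one iteration of a phase, and let $X'$ be the set of free representatives at its start. The following objects are used only in the analysis.

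**Blocks.** List $X'$ in depth-first preorder of $T^*$. Let $M_t=H\lambda^t$ and $q=\lfloor|X'|/M_h\rfloor\ge1$. For $0\le t\le h$, divide the first $qM_h$ representatives into consecutive *blocks of level $t$*, each of size $M_t$. Blocks of level $0$ are *base blocks*. Their individual members are blocks of level $-1$, with $M_{-1}=1$.

Let $\mathrm{top}(J)$ be the lowest common ancestor of a block $J$ in $T^*$. If $J$ has level less than $h$, let $\mathrm{seg}(J)$ be the tree path from $\mathrm{top}(J)$ to the top of its parent block. Let $\chi_J$ be the indicator vector of the nodes of this path.

**Prices.** Let $\kappa(j)=\lambda^{-\max(0,j-g)/2}$. For a block $I$ of level $t\ge0$, define
$$
o_I=\begin{cases}\dfrac{4\sqrt\omega}{H}\displaystyle\sum_{u\in I}\chi_u&\text{if }t=0,\\[3mm]
\lambda^2\sqrt\omega\displaystyle\sum_{i=0}^{t-1}\kappa(t-i)\lambda^{i/2}\sum_{J\subset I\text{ of level }i}\chi_J&\text{if }t\ge1.\end{cases}
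$$
Put $y_t=\lambda^3H\sum_{I\text{ of level }t}o_I$. The blocks and these vectors stay fixed during the iteration. On the support of $y_t$, define the changing prices
$$\pi_t(w)=\frac{S_t(w)^2}{y_t(w)}+y_t(w)\ \ge\ 2S_t(w).$$
The *charge* and the *loss* of a level-$t$ block are
$$c(I)=\langle o_I,\pi_t\rangle+\lambda^{t+3}\omega\rho,\qquad\delta(I)=\lambda^{t-g/2}.$$

**Sets of base blocks.** For $F\in\{c,\delta\}$ and a set $Q$ of base blocks, let
$$F_t(Q)=\sum_{i=0}^tg^{\min(t-i,g)}\sum_JF(J),$$
where the inner sum is over the level-$i$ blocks containing a member of $Q$. Every coefficient is at most $g^g\le\lambda$. By the definitions of $y_i$ and $\pi_i$,
$$\text{adding paths that raise $\Psi$ by $x$ raises $c_t(Q)$ by an amount in $[0,x/H]$.}\tag{4}$$

Let $\mathrm{free}(B)$ be the current number of free representatives in $B$, and define
$$\mathrm{cap}(Q)=\sum_{B\in Q}\max\bigl(0,\ 2\,\mathrm{free}(B)/H-1\bigr)\le|Q|.$$
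Taking one representative lowers this by at most $2/H$. Call $Q$ *$\rho$-short* if the tree path between the tops of any two members has at most $\rho$ nodes. Let $\theta=1-2/H$, so that $\theta^h\ge3/4$.

**Lemma 10.** *Let $Q$ be a $\rho$-short set of base blocks inside a level-$t$ block $I$, with all their tops in $Z$. Suppose Grow$(Z,m,t)$ is called during the iteration with*
$$0\le m-1<\theta^t\,\mathrm{cap}(Q)-\delta_t(Q).$$
*Then it returns a cluster of cost at most $\theta^{-t}c_t(Q)$. Here $\mathrm{cap}$ and $c_t$ are evaluated at the start of the call.*

*Proof.* We use induction on $t$.

For $t=0$, we have $Q=\{I\}$ and $m=1$, and more than $H/2$ members of $I$ are free. For each free $u\in I$, the path $\mathrm{seg}(u)$, directed toward $u$, is a candidate. On this path $\pi_0\ge y_0\ge\sqrt\omega$, so its cost is
$$\sum_{w\in\mathrm{seg}(u)}\bigl(2\sqrt\omega\,S_0(w)+\omega\bigr)\le2\sqrt\omega\,\langle\chi_u,\pi_0\rangle.$$
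By averaging, the cheapest candidate costs at most $\langle o_I,\pi_0\rangle\le c_0(Q)$.

For $t\ge1$, we exhibit one good sequence of choices. Put
$$f=\frac{\langle o_I,S_t\rangle}{\lambda^2\sqrt\omega}=\sum_{i=0}^{t-1}\kappa(t-i)\lambda^{i/2}\sum_{J\subset I\text{ of level }i}S_t(\mathrm{seg}(J)).$$
A family has at most $n$ paths, each of weight at most $\omega\lambda^h\le\omega|X|\le n$. Hence $f\le2\lambda^hn^{5/2}\le n^4$. Choose $A$ to be the least power of two that is at least $\max(1,f)$.

*Step 1: splitting $Q$.* For a base block $B$ with ancestors $B=J_0\subset\dots\subset J_t=I$, write
$$\sum_{i=0}^{t-1}S_t(\mathrm{seg}(J_i))=\mathrm{low}(B)+\mathrm{up}(B),$$
where $\mathrm{low}$ collects the terms with $i<t-g$.

For such $i$ we have $\lambda^i=\kappa(t-i)\lambda^{i/2}\lambda^{(t-g)/2}$, and a level-$i$ block contains $\lambda^i$ base blocks. Thus $\sum_{B\subset I}\mathrm{low}(B)\le A\lambda^{(t-g)/2}$. Discard the members of $Q$ with $\mathrm{low}(B)>A\lambda^{-t/2}$. There are at most $\delta(I)$ of them.

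Every $B$ satisfies $\mathrm{up}(B)\le A\lambda^{(g-t)/2}$. Define its *shell* to be the least $a\in\{1,\dots,g\}$ with $\mathrm{up}(B)\le A\lambda^{(a-t)/2}$. If $k\ge1$ base blocks of $I$ have $\mathrm{up}(B)>z$, then
$$kz<\sum_{i=\max(0,t-g)}^{t-1}\ \sum_{J\subset I\text{ of level }i}\min(k,\lambda^i)\,S_t(\mathrm{seg}(J))\le\sqrt k\,A.$$
Taking $z=A\lambda^{(a-1-t)/2}$ shows that shell $a\ge2$ has at most $\lambda^{t-a+1}$ base blocks. The same bound is trivial for $a=1$.

Let $Q_{a,j}$ consist of the retained members of $Q$ that lie in shell $a$ and in the $j$-th child block of $I$. Then $|Q_{a,j}|\le\min(\lambda^{t-1},\lambda^{t-a+1})$.

A block of level $i<t$ meets at most $g$ of these sets. If $t-i>g$, it meets at most one, because $\mathrm{up}$ is constant on it. Comparing coefficients gives, at any prices,
$$\sum_{a,j}F_{t-1}(Q_{a,j})\le F_t(Q)-F(I)\qquad\text{for }F\in\{c,\delta\}.\tag{5}$$

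*Step 2: choosing regions.* Take two retained blocks in shells at most $a$. The tree path $P$ between their tops has at most $\rho$ nodes, and
$$S_t(P)\le2A\bigl(\lambda^{(a-t)/2}+\lambda^{-t/2}\bigr)\le\Delta_a.$$
So the tops of all such blocks form a clique of links. These cliques shrink as $a$ decreases, so we can choose each $Z_a$ to contain its clique. If the clique is empty, all remaining sets $Q_{a,j}$ are empty and we stop.

*Step 3: choosing sizes.* When the turn of $(a,j)$ comes, let
$$v_{a,j}=\theta^{t-1}\mathrm{cap}(Q_{a,j})-\delta_{t-1}(Q_{a,j}),$$
with the capacity evaluated at that moment. Let $m_{a,j}$ be the smaller of $\max(0,\lceil v_{a,j}\rceil)$ and the size still needed. This choice is allowed, since it is at most $|Q_{a,j}|$. If it is positive, the induction hypothesis applies to the subcall.

Suppose the sizes never total $m$. Then at most $m-1<\mathrm{cap}(Q)$ representatives are taken, and $m_{a,j}\ge v_{a,j}$ for all $a,j$, with both values zero for empty sets. By (5),
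$$
\begin{aligned}
m-1\ge\sum_{a,j}v_{a,j}&\ge\theta^{t-1}\Bigl(\mathrm{cap}(Q)-\delta(I)-\tfrac{2(m-1)}H\Bigr)-\delta_t(Q)+\delta(I)\\
&\ge\theta^t\mathrm{cap}(Q)-\delta_t(Q).
\end{aligned}
$$
This contradicts the hypothesis, so our choices succeed.

*Step 4: the cost.* Let $x$ be the total cost of the subclusters. Prices only rise, so we may evaluate all their inductive bounds after the last one is added. By (4) and (5),
$$x\le\theta^{-(t-1)}\bigl(c_t(Q)-c(I)+x/H\bigr).$$
Since $\theta^{-(t-1)}\le2$, this gives $x\le\theta^{-t}(c_t(Q)-c(I))$.

There are at most $g\lambda$ joining paths. By Cauchy–Schwarz, they raise $\|S_t\|^2$ by at most
$$\sum_P\Bigl(2\sqrt{\mu(P)}\,S_t(P)+g\lambda\,\mu(P)|P|\Bigr).$$
For the path to subcluster $(a,j)$, we have $\sqrt{\mu(P)}\,\Delta_a=4A\sqrt{\omega\lambda}$. Using $A\le2f+1$, the increase is at most
$$g\lambda\bigl(16\alpha A\sqrt{\omega\lambda}+2\alpha g\lambda^{t+1}\omega\rho\bigr)\le\lambda^2\sqrt\omega\,f+\lambda^{t+3}\omega\rho\le c(I).$$
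The total cost is at most $x+c(I)\le\theta^{-t}c_t(Q)$. ∎

### 4.5 Bounding the Cost of the Phases

The *branches* of a node $w$ are the singleton $\{w\}$ and the node sets of the subtrees of its children in $T^*$. For a phase with representatives $X$, define
$$U_M(w)=\sum_{\text{branches }C\text{ of }w}\min(|C\cap X|,M),\qquad\Phi=\sum_{t=0}^{h-1}\frac{\omega}{M_t}\|U_{M_t}\|^2 .$$

**Lemma 11.** *Every iteration of the phase finds a cluster. At the end of the phase, $\Psi\le\lambda^{13}H\Phi$.*

*Proof.* Fix an iteration. For $-1\le t<h$, let $n_t=\sum_{J\text{ of level }t}\chi_J$.

If $w\in\mathrm{seg}(J)$, then $J$ lies in the subtree of $w$, and its parent block does not lie in the subtree of one child of $w$. Branches are intervals of the preorder. So if $J$ has level $t$, each member of $J$ is among the first or last $M_{t+1}$ members of $X'$ in its branch. This proves $M_t\,n_t\le2U_{M_{t+1}}$. Since $U_{\lambda M}\le\lambda U_M$, we obtain
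$$\omega\|n_{-1}\|^2\le4H\Phi,\qquad\sum_{t=0}^{h-1}\omega\lambda^t\|n_t\|^2\le\frac{4\lambda^2\Phi}H.\tag{6}$$

By definition, $y_0=4\lambda^3\sqrt\omega\,n_{-1}$, and $y_t=\lambda^5H\sqrt\omega\sum_{i=0}^{t-1}\kappa(t-i)\lambda^{i/2}n_i$ for $t\ge1$. As $\sum_{j\ge1}\kappa(j)\le g+1$, Young's convolution inequality and (6) give
$$\sum_{t=0}^h\|y_t\|^2\le\bigl(64\lambda^6+4(g+1)^2\lambda^{12}\bigr)H\Phi.\tag{7}$$

The *length* of a base block is the total number of nodes on the segments of its ancestors of levels $0,\dots,h-1$. For a level-$h$ block $I$, let $\ell_I$ be the mean length of its base blocks, and let $Q_I$ contain those of length at most $2\ell_I$. Then $\mathrm{cap}(Q_I)=|Q_I|\ge\lambda^h/2$, and $Q_I$ is $\rho_I$-short for $\rho_I=\min(n,\lfloor4\ell_I\rfloor)$.

Since $\lambda^{g/2}\ge L^2$, we have $\delta_h(Q_I)\le\lambda(h+1)\lambda^{h-g/2}\le\lambda^h/8$. Hence
$$\theta^h\mathrm{cap}(Q_I)-\delta_h(Q_I)\ge\lambda^h/4\ge s.$$
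By Lemma 10, the run with $\rho=\rho_I$ finds a cluster of cost at most $2\lambda\sum_{J\subseteq I}c(J)$, where $J$ ranges over levels $0,\dots,h$.

We sum these bounds over the $q$ blocks $I$. The price terms of the charges total at most $(\Psi+\sum_t\|y_t\|^2)/(\lambda^3H)$. Since the vectors $n_t$ are integral, (6) bounds the other terms by
$$\sum_I(h+1)\lambda^{h+3}\omega\rho_I\le4(h+1)\lambda^3\sum_{t=0}^{h-1}\omega\lambda^t\|n_t\|_1\le4\lambda^5\Phi.$$

Put $Y=\lambda^{13}H\Phi$. By (7), the $q$ bounds sum to at most $2(\Psi+Y)/(\lambda^2H)$. As $q\ge|X'|/(2H\lambda^h)$, the cluster that we add costs at most
$$\frac4\lambda\cdot\frac s{|X'|}\,(\Psi+Y).$$

The value $Y$ is fixed during the phase. Each iteration lowers $|X'|$ by $s$, and starts with $|X'|\ge|X|/L^2\ge s$. So the ratios $s/|X'|$ sum to at most $1+2\ln L$. At the end, $\Psi+Y\le Ye^{4(1+2\ln L)/\lambda}\le2Y$. ∎

Let $D=\sum_{u\in R}d_u^*$. The number $N$ of phases depends only on $|R|$ and $n$, and $N\le L/(h-1)$. Leaders are chosen independently, one per cluster. By induction on the phases, distinct $u,u'\in R$ therefore satisfy
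$$\Pr[u\in X]\le1/\omega,\qquad\Pr[u,u'\in X]\le1/\omega^2.\tag{8}$$

**Lemma 12.** *The expected sum of $\Phi$ over all phases is $O((1+N/H)D)$.*

*Proof.* Write $m_C=|C\cap R|$. We first show that
$$\sum_w\ \sum_{C,C'\text{ branches of }w}\min(m_C,m_{C'})\le5D.\tag{9}$$
Order the children $c_1,c_2,\dots$ of $w$ by delay, and let $C_1,C_2,\dots$ be their branches. Pairs of these branches contribute at most
$$2\sum_ii\,m_{C_i}\le2\sum_i(d^*_{c_i}-d^*_w)\,m_{C_i},$$
and the right side sums to $2D$ over $w$. Pairs involving a branch $\{w\}$ contribute at most $|R|+2D\le3D$ in total. This proves (9).

Fix a phase, a node $w$ and $M=M_t$, and put $K=\omega M$. Suppose $k$ branches of $w$ have $m_C>K$, and the other branches contain $\sigma$ nodes of $R$, of which $\xi$ are in $X$. Then $U_M(w)\le Mk+\xi$. By (8), $\mathbb E\,\xi^2\le\sigma^2/\omega^2+\sigma/\omega$. Hence
$$\mathbb E\Bigl[\frac\omega MU_M(w)^2\Bigr]\le2Kk^2+\frac{2\sigma^2}K+\frac{2\sigma}M.$$

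Over all phases and levels, $K$ takes each value $H\lambda^e$ at most twice. Expand the first two terms over pairs of branches with $m_C,m_{C'}>0$. One pair contributes at most
$$2\sum_{K<\min(m_C,m_{C'})}K+2\sum_{K\ge\max(m_C,m_{C'})}\frac{m_Cm_{C'}}K=O(\min(m_C,m_{C'})).$$
The third term sums to at most $(4/H)\sum_Cm_C$ in each phase. Summing over $w$ and applying (9) completes the proof. ∎

### 4.6 Putting It Together

**Lemma 13.** *Given a nonempty $R\subseteq V\setminus\{r\}$, we can find in randomized polynomial time a schedule and a set $R'\subseteq R$ with $|R\setminus R'|\le|R|/L$, such that the expected total delay of $R'$ is at most $\lambda^{16}\sqrt L\sum_{u\in R}d_u^*$.*

*Proof.* Run the phases, and let $R'$ be the set of nodes that are never dropped. There are at most $L$ phases, and each drops at most $\omega|X|/L^2\le|R|/L^2$ nodes.

We first bound the energy of the stems of one phase, conditioned on its clusters. The number of stems through $w$ is a sum of independent indicators. Its mean is at most $\eta(w)=\sum_{P\ni w}m(P)/s$, where $P$ ranges over $\mathcal P_0,\dots,\mathcal P_h$. So the expected energy is at most $\omega s\sum_w(\eta(w)+\eta(w)^2)$.

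By (3), $\omega s\sum_w\eta(w)\le\sum_P\mu(P)|P|\le\Psi$, and
$$\sqrt{\omega s}\,\eta(w)\le\sum_{t=0}^h\lambda^{(t+1-h)/2}S_t(w).$$
Cauchy–Schwarz gives $\omega s\sum_w\eta(w)^2\le2\lambda\Psi$. The stems thus have expected energy at most $3\lambda\Psi$. By Lemmas 11 and 12, the total energy $\mathcal E$ of all families in all phases satisfies
$$\mathbb E\,\mathcal E=O\bigl(\lambda^{14}(H+N)D\bigr)=O(\lambda^{15}\sqrt L\,D).$$

Each $u\in R'$ has a chain of leaders ending at a final representative $x(u)$. From each leader in the chain, its stem and the paths of its cluster lead to the preceding member. This gives a concatenation from $x(u)$ to $u$. By (3) and the choice of stem weights, no path is used more often than its weight.

In phase $i=0,1,\dots$, the weights in $\mathcal P_t$ are among $\lambda^{i(h-1)+t-a+1}$ for $1\le a\le g$. Since $h\ge3$, each weight occurs in at most $2g$ of these families, and in at most one family of stems.

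The final set $X$ has size less than $L^2H\lambda^h$, so $\log|X|=O(\sqrt L)$. Inform it using Corollary 6. By (8),
$$\mathbb E\sum_{u\in R'}d_{x(u)}=O(\sqrt L)\cdot\mathbb E\Bigl[\omega\sum_{x\in X}d_x^*\Bigr]=O(\sqrt L\,D).$$
Lemma 7 with $\gamma=2g+1$ now gives the claimed bound. ∎

It remains to handle the dropped nodes. We apply the lemma to groups of nodes that have similar delays in a cruder schedule.

*Proof of Theorem 1.* Let $D^*=\sum_vd_v^*$. Corollary 6 gives a broadcast $\mathcal B$ to all nodes whose delays satisfy $\sum_vd_v^0=O(LD^*)$. Let
$$R_j=\{v\ne r:2^{j-1}<d_v^0\le2^j\}.$$
Apply Lemma 13 to each nonempty $R_j$, obtaining a set $R_j'$ and a schedule $\mathcal A_j$. Let $d'_v$ be the delay of $v\in R_j'$ in $\mathcal A_j$.

Put $\ell=\lceil\log L\rceil$. The final schedule runs in stages $i=0,1,\dots$ until all nodes are informed. Stage $i$ runs the first $2^i$ rounds of $\mathcal B$, followed by the first $2^i$ rounds of each $\mathcal A_j$ with $i\le j\le i+\ell$. It ends by round $(\ell+2)2^{i+1}$.

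Every node of $R_j$ is informed by the end of stage $j$. So the nodes of $R_j\setminus R_j'$ have total delay $O(\ell\,2^j|R_j|/L)$.

For $v\in R_j'$, let $i=\max(j-\ell,\lceil\log d_v'\rceil)$. This node is informed by the end of stage $i$: by $\mathcal A_j$ if $i\le j$, and by $\mathcal B$ otherwise. Its delay is therefore $O(\ell(d_v'+2^j/L))$.

Since $\sum_j2^j|R_j|=O(LD^*)$, the expected total delay is
$$O(\ell)\bigl(\lambda^{16}\sqrt L+1\bigr)D^*\le\lambda^{17}\sqrt L\,D^*.$$
The theorem follows from $\log\lambda=O(\sqrt{\log L\log\log L})$. ∎

## 5 Open Problems

The exponent $1/2$ comes from balancing the number of phases against the loss in a recursion of depth $h$. We do not know whether ABT has a polynomial-time $(\log n)^{o(1)}$-approximation. Randomness enters our algorithm only through the choice of leaders, and it would be interesting to remove it.

Our bound for AvgRVC is weaker than our bound for ABT. A good infinite schedule needs both short delays and a division of each node's calls among the time scales, and the energy of Section 4 controls only the delays. Can both be controlled within a factor $(\log n)^{1/2+o(1)}$?
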